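\documentclass[12pt]{article}
\usepackage[hmargin=1.3in,vmargin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the nonexistence of some perfect permutation codes under the Kendall $\tau$-metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permutation codes under the Kendall $\tau$-metric protect data stored in flash memories by rank modulation. Wang, Wang, Yin and Fu showed that $S_n$ contains no perfect $t$-error-correcting code when $t\in\{2,3,4,5\}$, $t\leq\binom n2$, and $n$ satisfies certain conditions on prime factors, and also when $t=3$, $4\leq n\leq 33$ or $t=4$, $5\leq n\leq 19$. We give a short, self-contained proof of their whole theorem. One direct count of a ball replaces their recursions for spheres, and a reduction modulo a prime replaces their case-by-case check of the range $4\leq n\leq 33$.
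\end{abstract}

\section{Introduction}

Rank modulation \cite{JMSB} stores information in a flash memory as the relative order of $n$ charge levels, that is, as an element of the symmetric group $S_n$. A small error exchanges two neighbours in this order, which leads to the study of codes under the Kendall $\tau$-metric \cite{JSB,BM}.

Perfect single-error-correcting codes in this metric do not exist if $n>4$ is prime or $4\leq n\leq 10$; see Edelman and White \cite{EW} and Buzaglo and Etzion \cite{BE}. Abdollahi et al.\ \cite{Abd} added the lengths $14$ and $15$. In response to a problem posed in \cite{BE}, Wang, Wang, Yin and Fu \cite[Theorem 3]{WWYF} excluded perfect codes of radius $2$, $3$, $4$ or $5$ for the lengths listed in Theorem \ref{main} below.\footnote{All numbering and comparisons refer to the arXiv version of \cite{WWYF}. We have not consulted the journal version.} They derive several recursions for the sizes of spheres, solve them one radius at a time, and add the results to get the size of a ball. They then show that this size does not divide $n!$, which for the two finite ranges means examining $45$ pairs $(n,t)$ separately.

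We keep the divisibility test and shorten both of the other steps. First, we count the ball directly, for all four radii at once, by adding a slack coordinate to the classical inversion table \cite[Section 5.1.1]{Knuth}. The identity we obtain is equivalent to a small case of the Knuth--Netto formula for spheres \cite{Knuth,CFS}, which Barg and Mazumdar \cite{BM} already quote for Kendall codes. That formula is usually deduced from a generating function and Euler's pentagonal number theorem. Our count needs neither, and it uses no recursion or summation over spheres. Second, we settle the thirty lengths for $t=3$ together, by the old device of passing to the least absolute residue modulo a prime factor. The numerical work that remains is a list of twelve integers of absolute value at most $114$, and eight individual pairs $(n,t)$. Three of these pairs are exceptional, and we treat them as in \cite{WWYF}.

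Section \ref{sec2} fixes the notation. Section \ref{sec3} contains the count, Section \ref{sec4} proves the theorem, and Section \ref{sec5} concludes.

\section{Preliminaries}
\label{sec2}

We write a permutation in $S_n$ as a word in the symbols $1,\dots,n$. An \emph{inversion} is a pair of symbols in which the larger stands to the left of the smaller. The \emph{Kendall $\tau$-distance} $d_K(\pi,\sigma)$ is the least number of exchanges of adjacent symbols that turn $\pi$ into $\sigma$. Equivalently, it counts the pairs of symbols that $\pi$ and $\sigma$ order differently \cite{JSB}, so $S_n$ has diameter $\binom n2$.

The \emph{ball} of radius $t$ about $\pi$ is $\{\sigma\in S_n: d_K(\pi,\sigma)\leq t\}$. Renaming the symbols preserves distances. Hence all balls of radius $t$ have the same size $B_K^n(t)$, namely the number of permutations with at most $t$ inversions.

\begin{definition}
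Let $0\leq t\leq\binom n2$. A set $C\subseteq S_n$ is a \emph{perfect $t$-error-correcting code} if the balls of radius $t$ about its elements partition $S_n$.
\end{definition}

The restriction $t\leq\binom n2$ is also made in \cite[Lemma 8 and Theorem 2]{WWYF}. It removes only radii for which a single ball is trivially the whole space.

\section{The size of a ball of radius $2\leq t\leq 5$ in $S_n$}
\label{sec3}

Fix $n$, and let $M_k$ be the number of solutions of $x_1+\dots+x_n=k$ in nonnegative integers. Thus $M_k=\binom{n+k-1}{k}$ for $k\geq 0$, and $M_k=0$ for $k<0$.

\begin{lemma}
\label{ball}
If $2\leq t\leq 5$ and $n\geq t$, then
\[
B_K^n(t)=M_t-M_{t-2}-M_{t-3}-M_{t-4}.
\]
\end{lemma}

\begin{proof}
Build a permutation from the word $1$ by inserting $2,\dots,n$ in turn. The symbol $i$ may be placed with any number $x_i\in\{0,\dots,i-1\}$ of smaller symbols to its right, and this creates $x_i$ inversions. Put $x_1=t-(x_2+\dots+x_n)$. Then $B_K^n(t)$ counts the nonnegative solutions of
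\[
x_1+\dots+x_n=t\qquad\text{with } x_i<i \text{ for } 2\leq i\leq n.
\]
Of the $M_t$ solutions of the equation, exactly $M_{t-i}$ violate the constraint $x_i<i$, as one sees by subtracting $i$ from $x_i$. If $t\leq 4$, no solution violates two constraints, and the formula follows. If $t=5$, exactly one solution does, the one with $x_2=2$ and $x_3=3$. It has been subtracted twice, and adding it back cancels the term $-M_{t-5}=-1$.
\end{proof}

Written out, Lemma \ref{ball} says that for $n\geq t$,
\begin{align}
B_K^n(2)&=\binom{n+1}{2}-1=\frac{(n-1)(n+2)}{2!},\label{b2}\\
B_K^n(3)&=\binom{n+2}{3}-(n+1)=\frac{(n+1)(n^2+2n-6)}{3!},\label{b3}\\
B_K^n(4)&=\binom{n+3}{4}-\binom{n+2}{2}=\frac{(n+1)(n+2)(n^2+3n-12)}{4!},\label{b4}\\
B_K^n(5)&=\binom{n+4}{5}-\frac{n(n^2+6n+11)}{6}=\frac{n(n+7)(n^3+3n^2-6n-28)}{5!}.\label{b5}
\end{align}

\begin{example}
For $n=t=5$, Lemma \ref{ball} gives $126-35-15-5=71$, and \eqref{b5} gives $5\cdot 12\cdot 142/120=71$.
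\end{example}

\section{The nonexistence of perfect codes of radius $2\leq t\leq 5$ for some $n$}
\label{sec4}

We begin with the usual sphere-packing condition.

\begin{lemma}
\label{div}
If $S_n$ contains a perfect $t$-error-correcting code $C$, then $B_K^n(t)$ divides $n!$. If also $n\geq t$, then $t!\,B_K^n(t)$ has no prime factor greater than $n$.
\end{lemma}

\begin{proof}
The partition into balls gives $|C|\,B_K^n(t)=n!$, so $t!\,B_K^n(t)$ divides $t!\,n!$.
\end{proof}

With $m=n+1$, the numerator in \eqref{b3} becomes $m(m^2-7)$. The next lemma therefore deals with the finite range for $t=3$.

\begin{lemma}
\label{range}
If $5\leq m\leq 34$ and every prime factor of $m(m^2-7)$ is less than $m$, then $m=14$ or $m=27$.
\end{lemma}

\begin{proof}
We use the following list.
\[
\begin{array}{c|cccccccccccc}
r&0&1&2&3&4&5&6&7&8&9&10&11\\ \hline
r^2-7&-7&-6&-3&2&9&18&29&42&3\cdot19&2\cdot37&3\cdot31&6\cdot19
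\end{array}
\]
By hypothesis $m$ is composite, and by the list it is not $6$, $8$, $9$ or $10$. So $m\geq 12$. Let $p<m$ be the largest prime factor of $m^2-7$.

Suppose that $p\leq 7$. Since $7$ is not a square modulo $4$, $5$ or $49$, and $m^2-7>2\cdot 9\cdot 7$, the number $m^2-7$ is divisible by $27$. So is $m^2-7-6\cdot 27=(m-13)(m+13)$. The two factors differ by $26$, so $m\equiv\pm 13\pmod{27}$. As $m\leq 34$ is composite, $m=14$.

Suppose that $p>7$, and let $r$ be the distance from $m$ to the nearest multiple of $p$. Then $p$ divides $r^2-7$. Moreover $2r<p$ and $r\leq m-p$, so
\[
3r<p+r\leq 34.
\]
Thus $r\leq 11$, and the list shows that only $(p,r)=(19,8)$ satisfies these inequalities. Hence $m>19$ and $m\equiv\pm 8\pmod{19}$, that is, $m=27$ or $m=30$. The latter is excluded because $30^2-7=19\cdot 47$.
\end{proof}

We can now prove the theorem of Wang, Wang, Yin and Fu.

\begin{theorem}[{\cite[Theorem 3]{WWYF}}]
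\label{main}
Let $t\leq\binom n2$. In each of the following cases, $S_n$ contains no perfect $t$-error-correcting code under the Kendall $\tau$-metric:
\begin{enumerate}
\item[(a)] $t=2$, and $n+2>6$ is prime;
\item[(b)] $t=3$, and $n+1>6$ is prime, or $n^2+2n-6$ has a prime factor greater than $n$, or $4\leq n\leq 33$;
\item[(c)] $t=4$, and $n+1>6$ is prime, or $n+2>7$ is prime, or $n^2+3n-12$ has a prime factor greater than $n$, or $5\leq n\leq 19$;
\item[(d)] $t=5$, and $n+7\geq 12$ is prime, or $n^3+3n^2-6n-28$ has a prime factor greater than $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that such a code exists. If $n<t$, then $t\leq\binom n2$ forces $(n,t)=(4,5)$. A ball then misses just one permutation, and $23\nmid 4!$. So $n\geq t$, and by Lemma \ref{div} the relevant numerator in \eqref{b2}--\eqref{b5} has no prime factor greater than $n$. This disposes of every case except the two finite ranges.

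If $t=3$ and $4\leq n\leq 33$, then Lemma \ref{range} with $m=n+1$ gives $n=13$ or $n=26$.

If $t=4$ and $5\leq n\leq 19$, then $n+1$ and $n+2$ are both composite, so $n$ is $7$, $8$, $13$, $14$ or $19$. The corresponding values of $n^2+3n-12$ are $2\cdot 29$, $4\cdot 19$, $4\cdot 7^2$, $2\cdot 113$ and $14\cdot 29$, which leaves $n=13$.

Finally,
\[
B_K^{13}(3)=3^2\cdot 7^2,\qquad B_K^{13}(4)=5\cdot 7^3,\qquad B_K^{26}(3)=3^2\cdot 19^2.
\]
Since $7^2\nmid 13!$ and $19^2\nmid 26!$, each of these contradicts Lemma \ref{div}.
\end{proof}

\begin{remark}
Although Theorem \ref{main} does not need it, the case where $n+1$ is prime extends to further radii. The bijection in Lemma \ref{ball} is valid for every $t$, and it shows that $B_K^n(t)$ is the coefficient of $q^t$ in $(1-q)^{-(n+1)}\prod_{i=1}^n(1-q^i)$. Let $p=n+1\geq 5$ be prime and $t\leq n$. Since $(1-q)^p\equiv 1-q^p \pmod p$, this coefficient is congruent modulo $p$ to that of $q^t$ in
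\[
\prod_{i\geq 1}(1-q^i)=\sum_{k\in\mathbb Z}(-1)^kq^{k(3k-1)/2},
\]
where the equality is Euler's pentagonal number theorem \cite[Section 5.1.1]{Knuth}. By Lemma \ref{div}, a perfect code with such $n$ and $t$ can exist only if $t=k(3k-1)/2$ for some integer $k$. For these $n$, this excludes each of $t=3,4,6,8,9,10,11,13,\dots$ that is at most $n$.
\end{remark}

\section{Conclusion}
\label{sec5}

Every case of the nonexistence theorem of \cite{WWYF} follows from one count of the solutions of $x_1+\dots+x_n=t$ and a short divisibility argument that can be checked by hand. The two finite ranges end exactly where the divisibility test first fails: $B_K^{34}(3)=5\cdot 7^2\cdot 29$ divides $34!$, and $B_K^{20}(4)=2^4\cdot 7^2\cdot 11$ divides $20!$. We do not decide whether perfect codes exist for such parameters.

\end{document}
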